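# The Number of Actions Limits Predictive Regret Matching: A Tight $D/T$ Bound for Monotone Floors in Simultaneous Self-Play

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predictive Regret Matching$^+$ (PRM$^+$) can be made to converge at rate $O(1/T)$ in two-player zero-sum games by imposing a floor on the 1-norm of its accumulated regrets. The algorithm MI-SPRM$^+$ of Meng et al. (2026) raises this floor adaptively and needs no tuning. We determine how far this design can be improved under simultaneous updates from the uniform start. For every sufficiently large $D$ and every $T$, we construct a $D\times D$ game with payoffs in $[-1,1]$ on which every weighted average of the first $T$ iterates has duality gap $\Omega(\min\{1,D/T\})$. The same game works for every constant step size and every nondecreasing sequence of floors shared by the players, provided the initial regrets do not exceed the first floor. The bound is tight: the uniform average of MI-SPRM$^+$ has gap at most $50D/T$. A second construction gives the same lower bound for the scale-invariant algorithm IREG-PRM$^+$ and its simultaneous single-call version. Thus these algorithms can need $\Omega(D)$ iterations to reach a fixed accuracy that optimistic multiplicative weights reaches in $O(\log D)$ iterations.

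## 1 INTRODUCTION

Regret Matching (RM) (Hart and Mas-Colell, 2000) and its descendants RM$^+$ (Tammelin, 2014) and PRM$^+$ (Farina et al., 2021) are standard tools for computing a Nash equilibrium (NE) of a zero-sum game. Their classical guarantee is a duality gap of $O(\sqrt{D/T})$ after $T$ iterations, where $D$ is the number of actions and payoffs are bounded.

Recent work has improved the dependence on $T$. Smooth PRM$^+$ (SPRM$^+$) (Farina et al., 2023) obtains an $O(1/T)$ rate by keeping the 1-norm of the accumulated regrets above a fixed floor. MI-SPRM$^+$ (Meng et al., 2026) learns the floor through a rule called Adaptive Regret Domain (ARD) and weights its output by the floors. IREG-PRM$^+$ (Zhang et al., 2025) instead prevents the 2-norm from decreasing.

The constants in these analyses grow polynomially with $D$, whereas Optimistic Multiplicative Weights Update (OMWU) has gap $O(\log D/T)$ (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). ARD suggests a way to remove this difference. It raises the floor only when a stability test fails, so a better test, increment or output weighting might avoid the large floor that the analysis requires.

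We show that no such change helps in the worst case. Our results concern simultaneous self-play from the uniform start, with payoffs in $[-1,1]$ and $D$ sufficiently large.

- For each horizon $T$, one game forces a gap of $\Omega(\min\{1,D/T\})$ for every common constant step size, every common nondecreasing floor sequence that starts at or above the initial regret norm, and every weighting of the iterates. These choices may be made with full knowledge of the game (Theorem 4.1).
- The same lower bound holds for IREG-PRM$^+$ and its single-call version, started from zero regrets (Theorem 4.2).
- MI-SPRM$^+$ with uniform averaging has gap at most $50D/T$, so it is optimal among these floor rules up to an absolute constant (Theorem 4.3).

Both hard games are built from Rock-Paper-Scissors with repeated actions. The dynamics drive the regret norm to order $D$ on their own. A vector of that norm then needs order $D/\varepsilon$ iterations to move its mass onto an action that is better by $\varepsilon$.

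## 2 RELATED WORK

**Upper bounds for RM variants.** Farina et al. (2023) state an $O(D^{3/2}/T)$ bound for tuned SPRM$^+$. The bound of Meng et al. (2026) involves a Lipschitz constant and a gradient bound, each of which can be of order $D$ for payoffs in $[-1,1]$. Substituting these values gives $O(D^6/T)$. Theorem 4.3 follows their proof, with a sharper Lipschitz estimate and a fixed comparator. Zhang et al. (2025) prove an $O(1/T)$ rate for IREG-PRM$^+$, and Sullins and Kash (2026) extend it to the single-call version. Their constants depend on the dimension and the game.

**Lower bounds in self-play.** Daskalakis et al. (2015) prove an $\Omega(1/T)$ bound for averaged play. Tsuchiya (2025; 2026) obtains lower bounds logarithmic in the number of actions, first for optimistic Hedge and then for general dynamics. For RM variants, Farina et al. (2023) give a $3\times3$ game on which PRM$^+$ numerically converges at rate $T^{-1/2}$. Nguyen et al. (2026) show that alternating PRM$^+$ can fail to converge. Their example uses groups of repeated actions, as ours do. Anagnostides et al. (2025) prove an exponential lower bound for plain RM in potential games. None of these RM examples concerns the stabilized variants.

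**Stability of RM dynamics.** Cai et al. (2025) report that the iterates of PRM$^+$ need not converge. The work closest to our mechanism is that of Li and Huang (2026a; 2026b). They show that an equilibrium attracts the scale-invariant dynamics only if the 1-norms of the regrets are large relative to a singular value of the payoff matrix. This suggests that a norm of order $D$ may be needed. Their results are local and asymptotic and allow exceptional trajectories, whereas we must control the actual trajectory from the first iteration. The use of a persistent cycle to prove a regret lower bound also appears in Dagan et al. (2026), for optimistic Hedge in general-sum games.

We know of no earlier lower bound polynomial in $D$ for the $O(1/T)$ variants of RM in zero-sum self-play.

## 3 PRELIMINARIES

**Two-player zero-sum games.** Given a matrix $A$, player 0 chooses a distribution $x_0$ to maximize $x_0^\top Ax_1$, and player 1 chooses $x_1$ to minimize it. Player $i$ has $D_i$ actions, and $D=\max_iD_i$. The duality gap is
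$$dg(x_0,x_1)=\max_a(Ax_1)_a-\min_a(A^\top x_0)_a .$$
At iteration $t$, the utilities are $u_0^t=Ax_1^t$ and $u_1^t=-A^\top x_0^t$, and the instantaneous regrets are $F_i^t=u_i^t-\langle u_i^t,x_i^t\rangle\mathbf 1$. Every algorithm below plays $x_i^t=\theta_i^t/\|\theta_i^t\|_1$, or the uniform strategy if $\theta_i^t=0$. Updates are simultaneous throughout.

**Floored PRM$^+$.** Let $\Pi_R$ be the Euclidean projection onto $\{\theta\ge0:\|\theta\|_1\ge R\}$. Explicitly, $\Pi_R(v)=[v+\lambda\mathbf 1]^+$, where $\lambda\ge0$ is the least shift that meets the floor. Given a step size $\eta>0$ and floors $0\le R^1\le R^2\le\cdots$, *floored PRM$^+$* performs
$$\theta_i^t=\Pi_{R^t}(\hat\theta_i^t+\eta F_i^{t-1}),\qquad \hat\theta_i^{t+1}=\Pi_{R^t}(\hat\theta_i^t+\eta F_i^t).\tag{1}$$
It starts from $\hat\theta_i^1=(\rho/D_i)\mathbf 1$ with $0\le\rho\le R^1$. The first prediction $F^0$ is either the instantaneous regret at the uniform profile or zero. PRM$^+$ is the case $\rho=R^t=0$, and SPRM$^+$ is the case of a constant positive floor.

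**MI-SPRM$^+$ (Meng et al., 2026).** This is Eq. (1) with $\eta=\rho=R^1=1$, $\theta^0=\hat\theta^1$, and $F^0$ evaluated at the uniform profile. With the vectors of the two players stacked, define
$$E_t=\|F^t-F^{t-1}\|_2^2-\tfrac14\|\hat\theta^t-\theta^{t-1}\|_2^2-\tfrac14\|\theta^t-\hat\theta^t\|_2^2.\tag{2}$$
ARD sets $R^{t+1}=R^t+1$ if $E_t>0$, and $R^{t+1}=R^t$ otherwise.

**Scale-invariant variants (Zhang et al., 2025).** We omit the player index. Each player starts from $\hat\theta^1=0$. While $\hat\theta^t=0$, she plays uniformly and sets $\hat\theta^{t+1}=[F^t]^+$. Otherwise, given a prediction $m^t$, she computes
$$\begin{aligned}
\theta^t&=[\hat\theta^t+m^t-\gamma^t\mathbf 1]^+,\quad\text{with }\gamma^t\text{ chosen so that }\|\theta^t\|_2=\|\hat\theta^t\|_2,\\
\hat\theta^{t+1}&=[\hat\theta^t+m^t-\gamma^t\mathbf 1+g^t]^+,\quad g^t=u^t-m^t-\langle u^t-m^t,x^t\rangle\mathbf 1 .
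\end{aligned}\tag{3}$$
In IREG-PRM$^+$, $m^t$ is the utility against the opponent's normalized $\hat\theta^t$. In the single-call version, called IRO-PRM$^+$ by Li and Huang (2026b), $m^t=u^{t-1}$.

## 4 OUR BOUNDS

We call $(\bar x_0,\bar x_1)$ a *weighted average of the first $T$ iterates* if each $\bar x_i$ is a convex combination of $x_i^1,\dots,x_i^T$. This includes uniform, linear, quadratic and floor-weighted averages, as well as the last and the best iterate.

**Theorem 4.1.** *[Proof is in Section A.] There are absolute constants $c>0$ and $D_*$ with the following property. For all $D\ge D_*$ and $T\ge1$, there is a game in $[-1,1]^{D\times D}$ such that, for every instance of floored PRM$^+$, every weighted average of the first $T$ iterates has duality gap at least $c\min\{1,D/T\}$.*

**Theorem 4.2.** *[Proof is in Section B.] There are absolute constants $c>0$ and $D_*$ with the following property. For all $D\ge D_*$ and $T\ge1$, there is a game in $[-1,1]^{D\times D}$ such that, in simultaneous self-play of IREG-PRM$^+$ or of IRO-PRM$^+$, every weighted average of the first $T$ iterates has duality gap at least $c\min\{1,D/T\}$.*

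**Theorem 4.3.** *[Proof is in Section C.] In every two-player zero-sum game with payoffs in $[-1,1]$, the floor of MI-SPRM$^+$ never exceeds $18D$, and the uniform average of its first $T$ iterates has duality gap at most $50D/T$.*

Since the gap is always at most 2, the best worst-case gap of floored PRM$^+$, over all floor rules and weightings, is $\Theta(\min\{1,D/T\})$ for $D\ge D_*$.

Both lower bounds reduce to showing that $\|\theta^t\|_1$ is large. For Theorem 4.1, we steer PRM$^+$ without a floor onto a stable cycle of period six, along which the norm is of order $D$. A small floor is then never active. A large floor enforces a large norm by itself and, being monotone, continues to do so.

For Theorem 4.2, Rock and Paper have about $D/2$ copies each, while Scissors has twelve. We show that the algorithm cannot play close to the equilibrium proportions until its regret norm is of order $D$. Until then, the norm grows linearly in $t$.

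**Discussion.** The hard games depend on $T$ only through one small payoff bonus, and we have not optimized the constants. The lower bounds concern the stated algorithms, which do not merge repeated actions. They do not cover alternating updates, restarts or decreasing floors. We also do not claim a matching upper bound for the scale-invariant variants when $T\gg D$.

## 5 CONCLUSIONS

For simultaneous PRM$^+$ with a monotone floor and bounded payoffs, the optimal worst-case rate is $\Theta(\min\{1,D/T\})$, and MI-SPRM$^+$ attains it with uniform averaging. The two scale-invariant variants obey the same lower bound. A sublinear dependence on $D$ therefore requires more than a new monotone floor rule or a new weighting. Whether alternation or a floor that may decrease is enough remains open.

# A PROOF OF THEOREM 4.1

All constants in $O(\cdot)$ are absolute. We first describe the form shared by both hard games.

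**Marked games.** The actions are partitioned into *types*, and $A^0$ is a skew-symmetric matrix whose entries depend only on types. Three of the types are Rock, Paper and Scissors, numbered $1,2,3$. Type $j+1$ beats type $j$ by 1, with indices modulo 3. Against masses $p=(p_1,p_2,p_3)$ on these types, their utilities are
$$U(p)=(p_3-p_2,\ p_1-p_3,\ p_2-p_1).\tag{4}$$
Types $1,2,3$ have nonnegative payoffs against any other type. Type 3 has at least twelve actions, one of which, $h$, is *marked*. The marked game with bonus $\varepsilon>0$ is
$$A=A^0+\varepsilon(e_h\mathbf 1^\top-\mathbf 1e_h^\top).$$

Since $A$ is skew-symmetric, the two players have identical iterates. In Sections A and B, $x^t,\theta^t,\hat\theta^t$ denote the vectors of one player. We have
$$F^t=u^t=A^0x^t+\varepsilon e_h-\varepsilon x_h^t\mathbf 1.\tag{5}$$
All unmarked actions of a type have the same coordinate in $\theta^t$, which we call the *value* of the type. The same holds for $\hat\theta^t$.

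**Lemma A.1.** *Run Eq. (1) with $\eta=1$, or either scale-invariant variant, on a marked game. In each of $\theta^t$ and $\hat\theta^{t+1}$, the coordinate of $h$ exceeds the value of type 3 by an amount in $[0,\varepsilon t]$. Suppose that, for every $t\le T$, either $x^t$ is uniform or $\|\theta^t\|_1\ge12\varepsilon t$. Then every weighted average of the first $T$ iterates has gap at least $\varepsilon/3$.*

*Proof.* Each update adds a vector $Ay$, with $y$ a strategy or zero, adds a multiple of $\mathbf 1$, and takes positive parts. For a strategy $y$, the coordinate $(Ay)_h$ exceeds the other coordinates of type 3 by $\varepsilon$. The first claim follows because $[\cdot]^+$ is monotone and 1-Lipschitz.

Each unmarked action of type 3 has probability at most $1/12$. The hypothesis therefore gives $x_h^t\le1/6$ for all $t\le T$, and every convex combination $\bar x$ inherits this bound.

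Let $x^*$ put mass $1/3$ on each of $h$, one Rock and one Paper. Then $x^{*\top}A^0\ge0$, so
$$\max_a(A\bar x)_a\ge x^{*\top}A\bar x\ge\varepsilon(1/3-\bar x_h)\ge\varepsilon/6 .$$
By skew-symmetry, $dg(\bar x_0,\bar x_1)=\max_a(A\bar x_0)_a+\max_a(A\bar x_1)_a\ge\varepsilon/3$. $\square$

**The cycle.** Two iterations of PRM$^+$ on Rock-Paper-Scissors will be described by the following map. For $X=(a,b,c,q)$, put $r=(c+4q-2)/(b+c+2q)$ and
$$\Phi(X)=\Big(b+1-q-r,\ \ c+2q-r,\ \ a-q+2r-1,\ \ \frac{c+2q+1-2r}{b+c+q+2-4r}\Big).\tag{6}$$
The map preserves $\sigma(X)=a+b+c$. Substitution shows that $(1+q-2r,\ 2q-r,\ 0,\ q)$ is a fixed point when
$$q=\frac{2-r^2}{4(1-r)},\qquad 3q^2-5qr+2r-1=0 .$$
After eliminating $q$, the left side of the second equation is below $-2\cdot10^{-5}$ at $r=0.3488$ and above $2\cdot10^{-5}$ at $r=0.3489$. Hence there is a fixed point $X_*=(a_*,b_*,0,q_*)$ with
$$0.3488<r_*<0.3489,\qquad0.7211<q_*<0.7212,\qquad a_*\approx1.023,\qquad b_*\approx1.093.\tag{7}$$

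**The game.** Let $\xi>0$ be a small absolute constant, let $D\ge12/\xi^2$, and put $n=\lfloor\xi^2D\rfloor\ge\xi^2D/2$. Types $1,2,3$ and a *starter* type $\mathsf S$ have $n$ actions each. The remaining actions form a *background* type $\mathsf B$. The additional payoffs are as follows.

- Type $\mathsf S$ beats $\mathsf B$ by $\xi$.
- Each of the types $1,2,3$ beats $\mathsf B$ by $\xi^2$.
- Type $j\in\{1,2,3\}$ beats $\mathsf S$ by $v_j$, where $v=\big(b_*(1-q_*)/q_*,\ b_*,\ 0\big)\approx(0.42,1.09,0)$.

The bonus is $\varepsilon=\frac{\xi^4}{12}\min\{1,D/T\}$. Set $t_0=1$ if $F^0$ is evaluated at the uniform profile, and $t_0=2$ if $F^0=0$.

**Lemma A.2** (Proof is in Section A.1). *For sufficiently small $\xi$, run Eq. (1) on this game with $\eta=1$, all floors equal to zero, and $\hat\theta^1=(\rho/D)\mathbf 1$ for any $0\le\rho\le\xi^4D$. Then $\|\theta^t\|_1\ge\xi^4D$ for $t_0\le t\le T$, and $\|\hat\theta^{t+1}\|_1\ge\xi^4D$ for $1\le t\le T$.*

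*Proof of Theorem 4.1.* We use the game $A/2$, whose entries lie in $[-1,1]$. Dividing all regrets and floors by $\eta/2$ turns any run on $A/2$ into a run on $A$ with step size 1 and the same strategies.

Let $\tau$ be the first iteration with $R^\tau>\xi^4D$, possibly infinite. If $\tau>1$, then $\rho\le\xi^4D$. Since $\Pi_R(y)=[y]^+$ whenever $\|[y]^+\|_1\ge R$, induction shows that the run agrees with that of Lemma A.2 before iteration $\tau$. The only possible exception is $\theta^1$ when $F^0=0$, and in that case both runs play uniformly at iteration 1.

For $t\ge\tau$, monotonicity gives $\|\theta^t\|_1\ge R^\tau>\xi^4D$. Thus $\|\theta^t\|_1\ge\xi^4D\ge12\varepsilon t$ for all $t_0\le t\le T$. By Lemma A.1, the gap in $A/2$ is at least $\varepsilon/6$. $\square$

## A.1 PROOF OF LEMMA A.2

We need the cycle to withstand small errors for arbitrarily long. Write $|\cdot|$ for the maximum norm on $\mathbb R^4$, and let $\mathrm{clip}$ replace the coordinate $c$ by $[c]^+$.

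**Lemma A.3** (Proof is in Section A.2). *There are constants $\omega_0,C>0$ such that the following holds for $0<\omega\le\omega_0$. Suppose that a finite sequence satisfies $c_0\ge0$, $|X_0-X_*|\le\omega$, and*
$$X_{k+1}=\mathrm{clip}(\Phi(X_k)+e_k),\qquad|e_k|\le\omega,\qquad\sigma(e_k)\le0 .$$
*Then $|X_k-X_*|\le C\omega$ for every $k$.*

*Proof of Lemma A.2.* Through iteration $T+2$, the excess of the marked coordinate is $O(\xi^4D)=O(\xi^2n)$ by Lemma A.1. It therefore affects type masses no more than an $O(\xi^2)$ change in the value of type 3.

*The starter is played.* Against the uniform strategy, type $\mathsf S$ has utility $\xi+O(\xi^2)$, types $1,2,3$ have utility $O(\xi^2)$, and $\mathsf B$ has utility at most $-\xi^3/2$. All initial values are at most $\xi^4$.

Hence $\theta^{t_0}$ has value $t_0\xi+O(\xi^2)$ on $\mathsf S$, values $O(\xi^2)$ on types $1,2,3$, and value 0 on $\mathsf B$. In particular, $x^{t_0}$ puts mass $1-O(\xi)$ on $\mathsf S$. The values of $\hat\theta^{t_0}$ are $O(\xi)$, and its value on $\mathsf B$ is at most $\xi^4$. The vector $\theta^{t_0}$ has 1-norm at least $n\xi/2\ge\xi^4D$, and so does $\hat\theta^2$ when $t_0=2$.

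*The run enters the cycle.* On types $1,2,3$, the values of $\hat\theta^{t_0+1}$ and $\theta^{t_0+1}$ are $v+O(\xi)$ and $2v+O(\xi)$. Both vectors have value $O(\xi)$ on $\mathsf S$ and 0 on $\mathsf B$. Type $\mathsf B$ never has positive utility, so its value stays zero.

The masses played at iteration $t_0+1$ are $(1-q_*,q_*,0)+O(\xi)$. The utility of $\mathsf S$ is then below $-1/2$, so its value becomes zero. It stays zero because $\mathsf S$ beats only $\mathsf B$.

Using Eq. (4), the next values on types $1,2,3$ are as follows, up to $O(\xi)$. The zeros are exact, because $v_1<q_*$ and $2r_*<1$.

| Iteration | $\hat\theta$ | $\theta$ |
|---|---|---|
| $t_0+2$ | $(0,\ b_*+1-q_*,\ 2q_*-1)$ | $(0,\ b_*+2-2q_*,\ 4q_*-2)$ |
| $t_0+3$ | $(0,\ a_*,\ b_*)$ | $(0,\ a_*-r_*,\ b_*+1-r_*)$ |

Say that an iteration has *state* $(a,b,c,q)$ with leading type $j$ if, on types $(j,j+1,j+2)$, the values of $\hat\theta$ are $(a,b,c)$ and those of $\theta$ are proportional to $(1-q,q,0)$, with sum at least 1. By the fixed-point equations, iteration $t_0+3$ has state $X_*+O(\xi)$ with leading type 2.

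*The run stays near the cycle.* Suppose iteration $t$ has a state $X$ close to $X_*$. Ignoring the bonus for the moment, its utilities are $(-q,1-q,2q-1)$. The next values are
$$\hat\theta^{t+1}:(a-q,\ b+1-q,\ c+2q-1),\qquad\theta^{t+1}:(0,\ b+2-2q,\ c+4q-2).$$
The masses played are $(0,1-r,r)$, with utilities $(2r-1,-r,1-r)$. It follows that
$$\begin{aligned}
\hat\theta^{t+2}&:([a-q+2r-1]^+,\ b+1-q-r,\ c+2q-r),\\
\theta^{t+2}&:(0,\ b+1-q-2r,\ c+2q+1-2r).
\end{aligned}$$
Apart from the displayed positive part, every argument of $[\cdot]^+$ in these steps has absolute value greater than $0.3$ at $X_*$. Its sign is therefore constant nearby. The new state is $\mathrm{clip}(\Phi(X))$, with leading type $j+1$.

Restoring the bonus changes this state to $\mathrm{clip}(\Phi(X)+e)$ with $|e|=O(\xi^2)$. Moreover, $\sigma(e)\le0$. Indeed, the coordinates of $U(p)$ sum to zero for every $p$, and the only other contribution of Eq. (5) to an unmarked coordinate is $-\varepsilon x_h^t\le0$.

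Applying Lemma A.3 inductively with $\omega=O(\xi)$ keeps all states within $O(\xi)$ of $X_*$. All regret vectors from iteration $t_0+1$ through the horizon therefore have 1-norm at least $n\ge\xi^4D$. $\square$

## A.2 PROOF OF LEMMA A.3

Since $\Phi$ preserves $\sigma$, it is not a contraction. We instead show that the residual $V(X)=\Phi(X)-X$ contracts, and then control $\sigma$ separately. Note that $V_c=-V_a-V_b$.

*The Jacobian.* The map $G=(\Phi_q,\Phi_b,-\Phi_a-\Phi_b)$ depends only on $(q,b,c)$. At $X_*$, with stars omitted,
$$dr=\frac{(4-2r)\,dq-r\,db+(1-r)\,dc}{4q-r},\qquad dG_1=\frac{(2-q)\,dq-q\,db+(1-q)\,dc+(4q-2)\,dr}{3q+2-5r},$$
$$dG_2=2\,dq+dc-dr,\qquad dG_3=-dq-db-dc+2\,dr .$$
By Eq. (7), this Jacobian is entrywise within $0.001$ of
$$M=\begin{pmatrix}1.005&-0.348&0.209\\0.698&0.138&0.743\\1.605&-1.275&-0.486\end{pmatrix}.$$
Fix a ball $\mathcal U$ around $X_*$ on which the Jacobian is entrywise within $0.002$ of $M$.

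*A contracting norm.* On $\mathbb R^3$, define
$$\|y\|_\diamond=|y_1-0.8y_2-0.3y_3|+0.4\,|y_1-0.3y_3|+0.5\,|y_3| .$$
The vertices of its unit ball are the first three vectors in the following table and their negatives. The fourth vector is the third with its last coordinate set to zero.

| $y$ | $My$ | Upper bound on $\Vert My\Vert_\diamond$ |
|---|---|---|
| $(0,\ 1.25,\ 0)$ | $(-0.435,\ 0.1725,\ -1.59375)$ | $0.910$ |
| $(2.5,\ 3.125,\ 0)$ | $(1.425,\ 2.17625,\ 0.028125)$ | $0.906$ |
| $(0.6,\ 0,\ 2)$ | $(1.021,\ 1.9048,\ -0.009)$ | $0.915$ |
| $(0.6,\ 0,\ 0)$ | $(0.603,\ 0.4188,\ 0.963)$ | $0.629$ |

Each listed $y$ has 1-norm at most $5.625$, and $\|\cdot\|_\diamond\le3.12\|\cdot\|_\infty$. Changing the entries of $M$ by at most $0.002$ thus increases these bounds by less than $0.036$. By convexity, every such matrix $M'$ satisfies
$$\|M'\operatorname{diag}(1,1,\vartheta)\,y\|_\diamond\le0.96\,\|y\|_\diamond\qquad\text{for all }y\in\mathbb R^3,\ \vartheta\in[0,1].\tag{8}$$

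*Local coordinates.* The derivative of $(V_q,V_b)$ in $(q,b)$ at $X_*$ has determinant greater than $0.23$. These two functions do not depend on $a$, while $\partial V_a/\partial a=-1$. Hence $(V_a,V_b,V_q,c)$ is a smooth coordinate system near $X_*$.

Along the curve $V=0$, the first two rows of the Jacobian give $dq/dc\approx-0.33$ and $db/dc\approx0.60$ at $X_*$. The third row then gives $d(a+b)/dc\approx1.77$, so $d\sigma/dc>2$. After shrinking $\mathcal U$, every $X\in\mathcal U$ with $c\ge0$ satisfies
$$|X-X_*|=O(|V(X)|+c),\qquad c\le\sigma(X)-\sigma(X_*)+O(|V(X)|).\tag{9}$$

*The induction.* Suppose that $X_0,\dots,X_K\in\mathcal U$, and write $y_k=(V_q,V_b,V_c)(X_k)$. Let $k<K$. Because $c_k\ge0$, clipping multiplies the increment of $c$ by some $\vartheta_k\in[0,1]$. The increment of $(q,b,c)$ is therefore $\operatorname{diag}(1,1,\vartheta_k)y_k+O(\omega)$.

The coordinates $a,b,q$ are not clipped, so
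$$y_{k+1}=G(X_{k+1})-G(X_k)+O(\omega)=M_k\operatorname{diag}(1,1,\vartheta_k)\,y_k+O(\omega),$$
where $M_k$ is the mean Jacobian on the segment from $X_k$ to $X_{k+1}$. Since $y_0=O(\omega)$, Eq. (8) gives $V(X_k)=O(\omega)$ for all $k\le K$, uniformly in $K$.

If a step does not clip, then $\sigma(X_{k+1})\le\sigma(X_k)$. If it clips, then $c_{k+1}=0$, and Eq. (9) gives $\sigma(X_{k+1})\le\sigma(X_*)+O(\omega)$. Thus $\sigma(X_k)\le\sigma(X_*)+O(\omega)$ for all $k\le K$.

Eq. (9) now yields $|X_k-X_*|\le C\omega$, with $C$ independent of $K$. For small $\omega_0$, this forces $X_{K+1}\in\mathcal U$ and closes the induction. $\square$

# B PROOF OF THEOREM 4.2

Let $D\ge108$. We use the marked game with only the types $1,2,3$, of sizes $n_1=\lceil(D-12)/2\rceil$, $n_2=\lfloor(D-12)/2\rfloor$ and $12$. In particular, $n_1,n_2\ge D/3$. Put $N_t=\|\hat\theta^t\|_2=\|\theta^t\|_2$.

**Lemma B.1** (Proof is in Section B.1). *There is an absolute constant $\delta>0$ such that, if $\varepsilon\le\delta$, both scale-invariant variants satisfy $N_t\ge\delta\min\{t,D\}$ for every $t\ge2$.*

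*Proof of Theorem 4.2.* Take $\varepsilon=\frac\delta{12}\min\{1,D/T\}$. The first strategy is uniform, and $\|\theta^t\|_1\ge N_t\ge12\varepsilon t$ for $2\le t\le T$. By Lemma A.1 and scale invariance, the gap in the game $A/2$ is at least $\varepsilon/6$. $\square$

## B.1 PROOF OF LEMMA B.1

Throughout, $\delta$ is sufficiently small. Adding a multiple of $\mathbf 1$ to $u^t$ or $m^t$ does not change the iterates of Eq. (3). We may therefore write
$$u^t=A^0x^t+\varepsilon e_h,\qquad m^t=A^0\tilde x^t+\varepsilon e_h,$$
where $\tilde x^t=\hat\theta^t/\|\hat\theta^t\|_1$ for IREG-PRM$^+$ and $\tilde x^t=x^{t-1}$ for IRO-PRM$^+$. The bonus cancels in $g^t$, so $g^t$ is constant on each type, including the marked action.

Let $p^t$ and $\tilde p^t$ be the type masses of $x^t$ and $\tilde x^t$. Let $w_j^t$ and $z_j^t$ be the values of type $j$ in $\hat\theta^t$ and $\theta^t$. We write $u_j^t=U_j(p^t)$ and $m_j^t=U_j(\tilde p^t)$, and we use the identities
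$$U_1(p)-U_2(p)=3p_3-1,\qquad U_3(p)-U_2(p)=1-3p_1.\tag{10}$$
Define
$$|w|=\sqrt{(n_1w_1^2+n_2w_2^2)/D},\qquad\text{so that}\qquad\tfrac12\max\{w_1,w_2\}\le|w|\le\max\{w_1,w_2\}.$$

The uniform first iteration gives $w_2^t\ge1/4$ at $t=2$. For $t\ge2$, we have $\hat\theta^{t+1}\ge\theta^t+g^t$ on the support of $\theta^t$, and $\langle g^t,\theta^t\rangle=0$. Hence $\langle\hat\theta^{t+1},\theta^t\rangle\ge N_t^2$, so $N_t$ is nondecreasing, as shown by Zhang et al. (2025).

Put $d_t=N_t/D$. We call an iteration $t\ge2$

- *early* if $d_t\le\delta$;
- *quiet* if it is early and $p_3^t\ge1/4$;
- *full* if it is quiet and $z_1^t,z_2^t>0$.

**Lemma B.2** (Proof is in Section B.2). *Every early iteration $t$ has the following properties.*

1. *There is $\mu_t\ge-\varepsilon$ such that $w_j^{t+1}=[w_j^t+u_j^t+\mu_t]^+$ for all $j$. Moreover, $|w^{t+1}|^2\ge|w^t|^2-O(d_t)$.*
2. *If $t$ is quiet, then $|z^t|=O(d_t)$, $|w^t|=O(\sqrt{d_t})$, and $-O(\delta)\le m_3^t-\gamma^t\le4|w^t|^2/d_t$.*
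3. *If $t$ is quiet and $z_2^t>0$, then $m_3^t-\gamma^t=1-3\tilde p_1^t+O(\sqrt{d_t})$. In particular, $\tilde p_1^t\le1/3+O(\sqrt\delta)$.*
4. *If $z_1^t=0$ and $z_2^t>0$, then $g_2^t=-3p_3^t\tilde p_1^t$ and $g_3^t=3p_2^t\tilde p_1^t$. In particular, $w_2^{t+1}=[z_2^t-3p_3^t\tilde p_1^t]^+\le z_2^t$.*

**Lemma B.3** (Proof is in Section B.3). *Neither variant has a full iteration.*

*Proof of Lemma B.1.* Consider the potential
$$\Psi_t=w_3^t+2w_2^t+4|w^t|\le7N_t .$$
If $t$ is early but not quiet, Lemma B.2(1) gives
$$\Psi_{t+1}-\Psi_t\ge u_3^t+2u_2^t-O(\sqrt\delta)=1-3p_3^t-O(\sqrt\delta)\ge\tfrac14-O(\sqrt\delta).$$

If $t$ is quiet, then $|w^t|=O(\sqrt\delta)$ and $w_j^{t+1}\ge[u_j^t]^+-\varepsilon$. Using $u_3^t=-u_1^t-u_2^t$, we obtain
$$\Psi_{t+1}-\Psi_t\ge u_3^t+2[u_2^t]^++2[u_1^t]^+-O(\sqrt\delta)=|u_1^t|+|u_2^t|-O(\sqrt\delta).$$
By Lemma B.3, $p_1^t=0$ or $p_2^t=0$. In either case Eq. (4) gives $|u_1^t|+|u_2^t|\ge p_3^t\ge1/4$.

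Thus $\Psi$ increases by at least $1/5$ in every early iteration, and $\Psi_2\ge1/2$. The early iterations form an initial segment. Each $t\ge2$ therefore satisfies $N_t\ge t/35$ or $N_t>\delta D$. Taking $\delta\le1/35$ proves the lemma. $\square$

## B.2 PROOF OF LEMMA B.2

We omit the index $t$. Let $H$ be the set of twelve Scissors actions, and put $S=\sum_{a\in H}\theta_a\le\sqrt{12}\,N$. Equality of the norms forces $\min_am_a\le\gamma\le\max_am_a$, so $\|\theta-\hat\theta\|_\infty=O(1)$. Therefore
$$D(|w|^2-|z|^2)=\sum_{a\in H}(\theta_a^2-\hat\theta_a^2)=O(N).\tag{11}$$

(1) Eq. (3) gives the stated update with $\mu=\langle m,x\rangle-\gamma-\langle u,x\rangle$. By Cauchy–Schwarz,
$$\langle\hat\theta+m-\gamma\mathbf 1,\theta\rangle=N^2\ge\langle\hat\theta,\theta\rangle,$$
so $\langle m,x\rangle\ge\gamma$. Also $\langle u,x\rangle=\varepsilon x_h$. Hence $\mu\ge-\varepsilon$.

Next, $\sum_{a\notin H}\theta_ag_a=-Sg_3=O(N)$. On the support of $\theta$,
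$$(\hat\theta_a^{t+1})^2\ge2\hat\theta_a^{t+1}\theta_a-\theta_a^2\ge\theta_a^2+2\theta_ag_a .$$
Summing outside $H$ gives $|w^{t+1}|^2\ge|z|^2-O(d)$, and Eq. (11) finishes the claim.

(2) In a quiet iteration, $N\le\|\theta\|_1\le4S=O(N)$. This gives $|z|=O(d)$, and then $|w|=O(\sqrt d)$ by Eq. (11).

If $\nu=m_3-\gamma>0$, then $\theta_a^2-\hat\theta_a^2\ge\nu\theta_a$ for all $a\in H$. Eq. (11) gives $D|w|^2\ge\nu N/4$, which is the upper bound.

If $\nu=\gamma-m_3-\varepsilon>0$, then $\hat\theta_a^2-\theta_a^2\ge\nu\theta_a$ for all $a\in H$. Hence $\nu\le4|z|^2/d=O(d)$, which gives the lower bound.

(3) Since $z_2>0$, we have $m_2-\gamma=z_2-w_2=O(\sqrt d)$. Now apply Eq. (10) and part (2).

(4) Since $p_1=0$, Eq. (10) gives $g_3-g_2=3\tilde p_1$. Together with $p_2g_2+p_3g_3=0$, this determines $g_2$ and $g_3$. $\square$

## B.3 PROOF OF LEMMA B.3

References (1)–(4) below are to the parts of Lemma B.2. Iteration 2 is not quiet, by (2) and the bound $w_2\ge1/4$ at that iteration.

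Suppose that $t$ is the first full iteration, so $t\ge3$. For $j=1,2$, we have $m_j^t-\gamma^t=z_j^t-w_j^t=O(\sqrt\delta)$. Eq. (10) then gives
$$\tilde p_3^t=1/3+O(\sqrt\delta).\tag{12}$$

**IRO-PRM$^+$.** Here $\tilde p^t=p^{t-1}$. By Eq. (12) and (3), iteration $t-1$ is quiet and $z_2^{t-1}>0$. It is not full, so $z_1^{t-1}=0$.

Put $d=d_t$. Since $\tilde p_1^t=0$, parts (2) and (3) give $|w^t|^2\ge d/5$. On the other hand, (4) gives $w_2^t\le z_2^{t-1}=O(d)$. The following statement therefore holds for $s=t$:
$$s\text{ is quiet},\qquad z_2^s>0,\qquad\Delta_s:=w_1^s-w_2^s\ge\sqrt d/3.\tag{13}$$

We show that Eq. (13) passes from $s$ to $s-1$ whenever $3\le s\le t$. Put
$$\nu=m_2^s-m_1^s=u_2^{s-1}-u_1^{s-1}=1-3p_3^{s-1}.$$
Because $z_2^s>0$, we have $\Delta_s-\nu\le z_1^s-z_2^s=O(d)$. Hence $\nu>0$. Because $\Delta_s>0$, the update in (1) gives
$$\Delta_{s-1}\ge\Delta_s+\nu\ge\sqrt d/3 .$$
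By (1) and (2), $|w^{s-1}|=O(\sqrt d)$, so $\nu\le\Delta_{s-1}=O(\sqrt d)$. Thus $p_3^{s-1}=1/3+O(\sqrt\delta)$, and iteration $s-1$ is quiet. Finally, (3) at iteration $s$ gives $p_1^{s-1}\le1/3+O(\sqrt\delta)$, so $z_2^{s-1}>0$.

This step uses only Eq. (13) and $d_s\le d$, so its constants do not accumulate. Descending to $s=2$ contradicts the fact that iteration 2 is not quiet.

**IREG-PRM$^+$.** We first prove the following implication for $s\le t$:
$$s\text{ quiet and }w_1^s,w_2^s>0\quad\Longrightarrow\quad z_1^{s-1}=0\ \text{ and }\ p^{s-1}=(0,\tfrac23,\tfrac13)+O(\sqrt\delta).\tag{14}$$
Such an $s$ is at least 3. By (1) and (2), both $|w^s|$ and $|w^{s-1}|$ are $O(\sqrt\delta)$. Neither $w_1^s$ nor $w_2^s$ was clipped, so $u_j^{s-1}+\mu_{s-1}=O(\sqrt\delta)$ for $j=1,2$.

Subtracting these two relations gives $p_3^{s-1}=1/3+O(\sqrt\delta)$. Since $\mu_{s-1}\ge-\varepsilon$, we also have $p_1^{s-1}-p_3^{s-1}=u_2^{s-1}\le O(\sqrt\delta)$. Hence iteration $s-1$ is quiet and $z_2^{s-1}>0$. It is not full, which proves Eq. (14).

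For this algorithm, $\tilde p^t$ gives the type masses of the normalized $\hat\theta^t$. Eq. (12) thus implies $\|\hat\theta^t\|_1=O(N_t)$, and so $|w^t|=O(d_t)$. Parts (2) and (3) yield
$$\tilde p^t=(\tfrac13,\tfrac13,\tfrac13)+O(\sqrt\delta).\tag{15}$$
In particular, $w_1^t,w_2^t>0$, and Eq. (14) applies with $s=t$.

Put $d=d_{t-1}$. From $w_2^t>0$ and (4), we get $\tilde p_1^{t-1}=O(d)$. Since iteration $t-1$ is quiet, $\|\hat\theta^{t-1}\|_1=O(D)$, and hence $w_1^{t-1}=O(d)$. Parts (2) and (3) give $|w^{t-1}|^2\ge d/5$. Consequently,
$$w_2^{t-1}\ge\sqrt{d/5}.$$

If $w_1^{t-1}>0$, then Eq. (14) also applies with $s=t-1$. Parts (2) and (4) then give $w_2^{t-1}\le z_2^{t-2}=O(d)$, a contradiction.

If $w_1^{t-1}=0$, then $\tilde p_1^{t-1}=0$, and (4) gives $g_2^{t-1}=g_3^{t-1}=0$. Thus $\hat\theta^t$ agrees with $\theta^{t-1}$ on all actions of types 2 and 3. It follows that
$$\tilde p_2^t/\tilde p_3^t=p_2^{t-1}/p_3^{t-1}=2+O(\sqrt\delta),$$
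which contradicts Eq. (15). $\square$

# C PROOF OF THEOREM 4.3

In this section, vectors without a player index are stacked over the two players. The argument adapts the proof of Lemma A.1 of Meng et al. (2026). We first bound the floor.

**Lemma C.1.** *For payoffs in $[-1,1]$, MI-SPRM$^+$ satisfies $R^t\le18D$ for all $t$, and $\sum_{t=1}^TE_t\le576D^2$ for all $T$.*

*Proof.* Put $\alpha_i=\|x_i^t-x_i^{t-1}\|_1$. Bounded payoffs give $\|F_i^t-F_i^{t-1}\|_\infty\le\alpha_i+2\alpha_{1-i}$. Normalization gives
$$\alpha_i\le\frac{2\|\theta_i^t-\theta_i^{t-1}\|_1}{\|\theta_i^t\|_1}\le\frac{2\sqrt D}{R^t}\|\theta_i^t-\theta_i^{t-1}\|_2 .$$
Therefore
$$\|F^t-F^{t-1}\|_2^2\le10D(\alpha_0^2+\alpha_1^2)\le\frac{80D^2}{(R^t)^2}\Big(\|\theta^t-\hat\theta^t\|_2^2+\|\hat\theta^t-\theta^{t-1}\|_2^2\Big).$$
By Eq. (2), $E_t\le0$ whenever $R^t\ge18D$. The floor is an integer and grows in unit steps, so it never exceeds $18D$, and $E_t>0$ occurs fewer than $18D$ times. Each time, $E_t\le\|F^t-F^{t-1}\|_2^2\le32D$. $\square$

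*Proof of Theorem 4.3.* Fix a strategy profile $x$ and put $\phi=18D\,x$. By Lemma C.1, $\phi$ meets the floor at every iteration.

If $\theta'$ is the projection of $\hat\theta+F$ onto a convex set containing $y$, then
$$\langle F,y-\theta'\rangle\le\tfrac12\|y-\hat\theta\|_2^2-\tfrac12\|y-\theta'\|_2^2-\tfrac12\|\theta'-\hat\theta\|_2^2 .$$
Apply this to $\hat\theta^{t+1}$ with $y=\phi$ and to $\theta^t$ with $y=\hat\theta^{t+1}$, and add the results. We have $\langle F^t,\theta^t\rangle=0$ and
$$\langle F^t-F^{t-1},\hat\theta^{t+1}-\theta^t\rangle\le\|F^t-F^{t-1}\|_2^2+\tfrac14\|\hat\theta^{t+1}-\theta^t\|_2^2 .$$
It follows that
$$\begin{aligned}
\langle F^t,\phi\rangle\le{}&\tfrac12\|\phi-\hat\theta^t\|_2^2-\tfrac12\|\phi-\hat\theta^{t+1}\|_2^2\\
&+\|F^t-F^{t-1}\|_2^2-\tfrac14\|\hat\theta^{t+1}-\theta^t\|_2^2-\tfrac14\|\theta^t-\hat\theta^t\|_2^2 .
\end{aligned}$$
For each player, $\|\phi_i-\hat\theta_i^1\|_2^2=\|\phi_i\|_2^2-(36D-1)/D_i\le324D^2$. Summing over $t$ and using $\theta^0=\hat\theta^1$ gives
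$$18D\sum_{t=1}^T\langle F^t,x\rangle\le324D^2+\sum_{t=1}^TE_t\le900D^2 .$$
The maximum over $x$ of $\frac1T\sum_{t=1}^T\langle F^t,x\rangle$ is the duality gap of the uniform average. This gap is therefore at most $50D/T$. $\square$
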